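# Arbitrarily Small Convex Uncertainty Can Destroy the Tight SDP Relaxation of an SOS-convex Polynomial Program

Claude

*Autonomous unpublished manuscript*

The semidefinite programming (SDP) relaxation of a solvable, well-posed robust polynomial program with intersection ellipsoidal uncertainty is known to be tight when the objective and every scenario of the constraints are SOS-convex. We show that SOS-convexity of the nominal data, together with convexity of the scenarios, does not suffice, however small the uncertainty. We give an explicit SOS-convex polynomial $F$ of degree 24 in three variables and a monomial $H$ such that, for $|t|\le1$, the polynomial $F+tH$ is convex and nonnegative but is a sum of squares only when $t=0$. This yields a single well-posed min-max program, satisfying the Slater condition, whose relaxation is exact without uncertainty and has a gap at every uncertainty radius in $(0,1]$. We prove that no such pair $F,H$, with the minimum value $0$ at a common point, exists in two variables, whatever the degree. For well-posed solvable programs of degree at most four, we prove that nominal SOS-convexity does give tightness, provided the scenarios stay convex when the uncertainty sets are reflected and enlarged by a factor depending only on the number of variables.

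Keywords: Robust optimization, convex polynomial, SOS-convexity, sum of squares, SDP relaxation.

2020 Mathematics Subject Classification: 90C17, 90C22, 90C25, 14P10.

## 1. Introduction

A robust convex polynomial program requires its constraints to hold for all values of a parameter in a given uncertainty set. Chuong and Jeyakumar [6], extending [10], showed that under intersection ellipsoidal uncertainty the optimal value of such a program is given by one semidefinite linear program (SDP). They replace the Slater condition by a well-posedness condition, and they assume that the objective and *every* scenario of each constraint are SOS-convex [1, 9].

SOS-convexity cannot simply be replaced by convexity. Blekherman [4] proved that convex forms need not be sums of squares, and [10, Example 3.1] takes such a form as an objective function to obtain a robust program whose relaxation is not exact. Saunderson [13] found an explicit convex quartic form in 272 variables that is not a sum of squares. In contrast, convex quaternary quartic and ternary sextic forms are sums of squares [7, 11]. In the example of [10], the failure comes from data that are not SOS-convex to begin with.

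This leaves a question that is specific to robust optimization. Suppose that the nominal problem is SOS-convex, which one SDP can certify, and that the uncertainty preserves convexity. Does the relaxation stay tight when the uncertainty is small? The purpose of this paper is to show that it need not, and to identify two settings in which small perturbations are harmless.

Our example has three variables, an epigraph variable and one uncertain scalar ranging over $[-\rho,\rho]$. Its relaxation is exact for $\rho=0$ and has a gap for every $\rho\in(0,1]$. At any fixed radius, rescaling the data makes the relaxation miss all but an arbitrarily small part of the increase in optimal value caused by the uncertainty. The example also provides explicit nonnegative convex polynomials in three variables that are not sums of squares. The smallest published example known to us is that of [13] (see [11, Remark 6.2]). Our polynomials are not homogeneous, so they do not bear on the corresponding question for forms.

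Perturbing a sum of squares within its face of the cone of nonnegative polynomials is a method that goes back to Hilbert (see [3]). Here the perturbation has to stay within a face of the cone of *convex* polynomials, and the starting point has to be SOS-convex. We achieve this with a monomial that lies well inside the integral closure of a monomial ideal but not in the ideal itself.

We also establish two positive results. In two variables, the sum-of-squares certificate of a fixed SOS-convex polynomial survives all sufficiently small multiples of a perturbation that preserves convexity in both directions and fixes the minimizer and the minimum value. Hence three is the least number of variables for our phenomenon. In degree four, there is a radius, depending only on the dimension, below which nominal SOS-convexity gives a tight relaxation. This extends [6, Theorem 2.4] for quartic data. Related exactness results for quartics, based on regularization, are given in [15].

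Section 2 presents the example. Section 3 proves the two positive results. Section 4 lists the questions that remain.

## 2. A gap at every uncertainty radius

We write $\Sigma^2$ for the cone of sum-of-squares polynomials. For polynomials $P$ and $Q$, we write $P\preceq Q$ if $Q-P\in\Sigma^2$, whereas $P\le Q$ is a pointwise inequality. The Hessian form of $P$ is
$$\mathcal H_P(x,u):=u^\top\nabla^2P(x)u.$$
The polynomial $P$ is *SOS-convex* if and only if $\mathcal H_P\in\Sigma^2$ (see [1]). We call $P$ *normalized* if $P(0)=0$ and $\nabla P(0)=0$. A normalized SOS-convex polynomial is a sum of squares [9, Lemma 8]. So is every nonnegative univariate polynomial, binary form or quadratic form.

**Model problem.** We consider
$$\text{(P)}\qquad \inf_{x\in\mathbb R^n}\{f(x)\mid g_j(x,t_j)\le0,\ \forall t_j\in T_j,\ j=1,\dots,q\},$$
where $g_j(x,t_j):=p_j^0(x)+\sum_{i=1}^{s_j}t_j^ip_j^i(x)$, and $f$ and the $p_j^i$ are polynomials. Each $T_j\subset\mathbb R^{s_j}$ is a nonempty bounded set given by finitely many convex quadratic inequalities. As in [6], the problem (P) is *well-posed* if the set
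$$\Omega:=\{(r,\zeta)\in\mathbb R^{1+q}\mid \exists x:\ f(x)\le r,\ g_j(x,t_j)\le\zeta_j,\ \forall t_j\in T_j,\ j=1,\dots,q\}$$
is closed.

**SDP relaxation problem.** Let $\mathcal K_j:=\{\lambda(1,t_j)\mid\lambda\ge0,\ t_j\in T_j\}$. This cone is described by linear matrix inequalities [6, proof of Theorem 2.3]. The relaxation of [6] is
$$\text{(SDP)}\qquad \sup\Big\{r\ \Big|\ f+\sum_{j=1}^q\sum_{i=0}^{s_j}\mu_j^ip_j^i-r\in\Sigma^2,\ (\mu_j^0,\dots,\mu_j^{s_j})\in\mathcal K_j,\ j=1,\dots,q\Big\}.$$
Evaluation at a feasible point shows that $\sup(\mathrm{SDP})\le\inf(\mathrm P)$. By [6, Theorem 2.4], equality holds if (P) is well-posed and has a solution, and $f$ and all the $g_j(\cdot,t_j)$, $t_j\in T_j$, are SOS-convex.

**Nominal SOS-convexity.** For $\rho\in(0,1]$, we say that (P) satisfies condition $(\mathrm N_\rho)$ if

- $f$ and the nominal polynomials $p_j^0$ are SOS-convex, and
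- $g_j(\cdot,t_j/\rho)$ and $g_j(\cdot,-t_j/\rho)$ are convex for all $t_j\in T_j$ and all $j$.

Thus the uncertainty uses at most a fraction $\rho$ of a symmetric range on which convexity holds. In particular, all scenarios are convex.

The example is built from the following polynomials in three scalar variables:
$$\begin{aligned}F&:=40\big[x^2+(x^2+y^2)^9+(x^2+z^2)^{12}\big]+(y^6+z^8)^3+x^2(y^2+y^4+z^2+z^4),\\ H&:=\tfrac1{50}\,xy^5z^7.\end{aligned}\tag{1}$$

**Theorem 2.1. (An unstable sum-of-squares certificate)** *Let $F$ and $H$ be given by* (1).

(i) *The polynomial $F$ is SOS-convex.*

(ii) *The polynomial $F+tH$ is convex and nonnegative for $|t|\le1$.*

(iii) *There is a constant $K$ such that, for $|t|\le1$ and $0\le\eta\le1$,*
$$F+tH+\eta\in\Sigma^2\quad\Longrightarrow\quad |t|\le K\eta^{1/72}.$$

*In particular, $F+tH\notin\Sigma^2$ whenever $0<|t|\le1$.*

**Proof.** Let $(u,v,w)$ be the direction variables corresponding to $(x,y,z)$. Put $G:=y^6+z^8$ and
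$$A:=1+y^4+z^4,\qquad B:=x^2(1+y^2)+y^4G^2,\qquad C:=x^2(1+z^2)+z^6G^2.$$

[**A lower bound for the Hessian of $F$**] If $P\in\Sigma^2$ and $m\ge2$, the chain rule gives $\mathcal H_{P^m}\succeq mP^{m-1}\mathcal H_P$. Hence,
$$\mathcal H_{(x^2+y^2)^9}\succeq18y^{16}u^2,\qquad \mathcal H_{(x^2+z^2)^{12}}\succeq24z^{22}u^2,\qquad \mathcal H_{G^3}\succeq G^2(y^4v^2+z^6w^2).$$
Direct expansion gives
$$\begin{aligned}\mathcal H_{x^2y^2}&=x^2v^2+(xv+4yu)^2-14y^2u^2,\\ \mathcal H_{x^2y^4}&=8x^2y^2v^2+4(xyv+2y^2u)^2-14y^4u^2,\end{aligned}$$
and the same identities hold with $(z,w)$ in place of $(y,v)$. Adding these relations, we obtain
$$\mathcal H_F\succeq(A+D)u^2+Bv^2+Cw^2,$$
where
$$D:=(39+720y^{16}-14y^2-15y^4)+(40+960z^{22}-14z^2-15z^4).$$
Both brackets are nonnegative univariate polynomials, so $D\in\Sigma^2$. Therefore
$$\mathcal H_F\succeq Au^2+Bv^2+Cw^2,\tag{2}$$
which proves (i).

[**Dominating the Hessian of $H$**] Since $|y|\le G^{1/6}$ and $|z|\le G^{1/8}$, we have
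$$|y|^{3/4}|z|^7\le G\qquad\text{and}\qquad |y|^5|z|^{4/3}\le G.$$
It follows that
$$\begin{aligned}|y^4z^7|&\le|y|^{5/4}\cdot y^2G\le\sqrt{AB},&\qquad |xy^3z^7|&\le|x||y|^{1/4}\cdot y^2G\le B/2,\\ |y^5z^6|&\le|z|^{5/3}\cdot|z|^3G\le\sqrt{AC},&\qquad |xy^5z^5|&\le|x||z|^{2/3}\cdot|z|^3G\le C/2.\end{aligned}$$
The geometric mean of the two inequalities on the right gives $|xy^4z^6|\le\sqrt{BC}/2$. Now,
$$50\,\mathcal H_H=10y^4z^7uv+14y^5z^6uw+20xy^3z^7v^2+42xy^5z^5w^2+70xy^4z^6vw,$$
and so
$$50\,|\mathcal H_H|\le12Au^2+\tfrac{65}2Bv^2+\tfrac{91}2Cw^2.$$
By (2), $|\mathcal H_H|\le\mathcal H_F$. Thus $F+tH$ is convex for $|t|\le1$. Being normalized, it is also nonnegative. This proves (ii).

[**A missing monomial**] Suppose that $F+tH+\eta=\|h\|^2$, where
$$h=\sum_{i,j,l} c_{ijl}\,x^iy^jz^l$$
has vector coefficients $c_{ijl}$ and degree at most 12. By equivalence of norms, there is an absolute constant $K_0$ such that each coefficient of such a vector polynomial has norm at most $K_0$ times the maximum of its norm on $[-1,1]^3$. In particular, all the $\|c_{ijl}\|$ are bounded by an absolute constant.

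For $\theta>0$ and $|y|,|z|\le1$, we have
$$\|h(0,\theta^4y,\theta^3z)\|^2=\theta^{72}F(0,y,z)+\eta\le88\theta^{72}+\eta.$$
Hence,
$$\|c_{0jl}\|\le K_0\,\theta^{-(4j+3l)}(88\theta^{72}+\eta)^{1/2}.$$
If $4j+3l>36$, letting $\theta\to\infty$ gives $c_{0jl}=0$. If $4j+3l\le35$, taking $\theta=\eta^{1/72}$, or letting $\theta\to0$ when $\eta=0$, gives $\|c_{0jl}\|\le10K_0\eta^{1/72}$.

The solutions of $4j+3l=36$ are $(9,0)$, $(6,4)$, $(3,8)$ and $(0,12)$. None of them has both $j\le5$ and $l\le7$. Comparing the coefficients of $xy^5z^7$, we find
$$\frac t{50}=2\sum_{j\le5,\ l\le7}\langle c_{0jl},\,c_{1,5-j,7-l}\rangle,$$
and (iii) follows. $\square$

For $\eta=0$, the last step says that a sum-of-squares representation would place $ty^5z^7$ in the ideal $(y^3,z^4)^3$. The monomial $y^5z^7$ is integral over this ideal, with enough room to accommodate two derivatives, but it does not belong to it.

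For $\kappa\ge1$ and $\rho\in[0,1]$, we now consider the min-max program
$$(\mathrm{EP}_\rho)\qquad \inf_{(x,y,z,s)\in\mathbb R^4}\{s\mid \kappa F-s+t(\kappa H+1)\le0,\ \forall t\in[-\rho,\rho]\}.$$
Only the uncertainty set depends on $\rho$. The reader may take $\kappa=1$ throughout.

**Theorem 2.2. (Failure of tight SDP relaxation)** *The problem $(\mathrm{EP}_\rho)$ is well-posed, satisfies the Slater condition and has $\min(\mathrm{EP}_\rho)=\rho$. For $\rho=0$, its relaxation attains the value $0$. For every $\rho\in(0,1]$, the problem satisfies $(\mathrm N_\rho)$, and yet*
$$\sup(\mathrm{SDP})\le\min\{\rho-c_1\rho^{72},\ c_2\kappa^{-1/71}\}<\min(\mathrm{EP}_\rho),$$
*where $c_1,c_2>0$ are absolute constants.*

**Proof.** By Theorem 2.1(ii),
$$\max_{|t|\le\rho}\,[\kappa F+t(\kappa H+1)]\ge\kappa(F+\rho H)+\rho\ge\rho,$$
with equality at the origin. Hence $\min(\mathrm{EP}_\rho)=\rho$, and $\Omega=\{(r,\zeta)\mid r+\zeta\ge\rho\}$ is closed. Taking $s$ large gives a Slater point. For $\rho>0$, condition $(\mathrm N_\rho)$ follows from Theorem 2.1(i) and (ii).

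In (SDP), the coefficient $1-\mu^0$ of $s$ must vanish. Writing $t:=\mu^1$, we see that the relaxation is
$$\sup\{r\mid\kappa(F+tH)+t-r\in\Sigma^2,\ |t|\le\rho\}.\tag{3}$$
The pair $(r,t)=(0,0)$ is feasible, which settles the case $\rho=0$.

Let $(r,t)$ be feasible in (3) with $r>0$. Evaluation at the origin gives $t\ge r$, so $\eta:=(t-r)/\kappa\in[0,1]$. Theorem 2.1(iii) yields
$$r\le t\le K\eta^{1/72}.$$
Since $\eta\le\rho-r$, either $r\le\rho/2$ or $\rho-r\ge(\rho/2K)^{72}$. This gives the first bound with $c_1:=\min\{1/2,(2K)^{-72}\}$. Since also $\eta\le t/\kappa$, we get $t^{71}\le K^{72}/\kappa$, which gives the second bound. $\square$

For fixed $\kappa$ and small $\rho$, the gap can be numerically tiny (see Remark 3.3). For fixed $\rho$ and $\kappa\to\infty$, however, the relaxation value tends to the nominal value $0$, while the robust value remains $\rho$.

## 3. Stability in two variables and in degree four

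In this section $x$ and $y$ denote vectors, $e_i$ is the $i$th unit vector, and $F_j$ is the homogeneous part of degree $j$ of a polynomial $F$. We write $P\lesssim Q$ if $P\preceq KQ$ for some constant $K>0$.

A linear functional $L$ on the polynomials of degree at most $d$ is called *positive* if it is nonnegative on sums of squares. The sums of squares of bounded degree form a closed cone. So $P\preceq Q$ holds if and only if $L(P)\le L(Q)$ for every positive $L$.

Let $\mathcal C_d$ be the cone of normalized convex polynomials of degree at most $d$ in two variables. The first assertion of the next lemma is a standard compactness argument (cf. [5, 7]).

**Lemma 3.1. (Coefficient bounds)** *There is a constant $K_d$ such that every coefficient of every $\psi\in\mathcal C_d$ has absolute value at most $K_d(\psi(e_1)+\psi(e_2))$. If $F$ is a normalized SOS-convex polynomial of degree at most $d$ on $\mathbb R^n$, then each bihomogeneous component $\Phi(x,y)$ of $F(x+y)$ satisfies*
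$$\pm\Phi\preceq K_d\,(F(x)+F(y)).$$
*In particular,*
$$\pm F_j\preceq K_dF,\qquad F(x+y)\lesssim F(x)+F(y),\qquad \mathcal H_F(x,y)\lesssim F(x)+F(y),\tag{4}$$
*with constants depending only on $d$.*

**Proof.** Each $\psi\in\mathcal C_d$ is nonnegative. If $\psi(e_1)+\psi(e_2)=0$, then $\psi$ vanishes on the triangle with vertices $0,e_1,e_2$, and so $\psi=0$. As $\mathcal C_d$ is a closed cone, the first assertion follows by compactness.

For a positive functional $L$ on polynomials in $(x,y)$, put $\psi(s_1,s_2):=L(F(s_1x+s_2y))$. Its second derivative in the direction $(\sigma_1,\sigma_2)$ is
$$L\big(\mathcal H_F(s_1x+s_2y,\ \sigma_1x+\sigma_2y)\big)\ge0.$$
Thus $\psi\in\mathcal C_d$. Its coefficients are the numbers $L(\Phi)$, and $\psi(e_1)+\psi(e_2)=L(F(x)+F(y))$. This proves the second assertion. To get (4), set $y=0$ or add suitable components. $\square$

The next lemma belongs to Reznick's theory of mediated sets [12]. We include a proof of the form that we need.

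**Lemma 3.2. (Lattice polygons)** *Let $Q\subset\mathbb R^2_+$ be a lattice polygon or lattice segment with vertex set $\Gamma$. Then one of the following holds.*

(a) *$x^{2\beta}\preceq\sum_{\gamma\in\Gamma}x^{2\gamma}$ for every $\beta\in Q\cap\mathbb Z^2$.*

(b) *There are $p\in\mathbb Z^2$, an integer $k\ge1$, a basis $v_1,v_2$ of $\mathbb Z^2$ and $v_3:=-v_1-v_2$ such that $Q$ is the triangle with vertices $p+kv_1$, $p+v_2$, $p+v_3$. Its lattice points are the two "wings" $p+v_2,\ p+v_3$ and the "spine" $p,\ p+v_1,\dots,p+kv_1$.*

**Proof.** Suppose first that every lattice point of $Q$ outside $\Gamma$ is the midpoint of two distinct lattice points of $Q$. This is always so for a segment. For a positive $L$, put $m(\beta):=L(x^{2\beta})$. If $2\beta=\beta'+\beta''$, then
$$m(\beta')+m(\beta'')-2m(\beta)=L\big((x^{\beta'}-x^{\beta''})^2\big)\ge0.$$
Hence an extreme point of the convex hull of the maximizers of $m$ on $Q\cap\mathbb Z^2$ cannot be such a midpoint, and it lies in $\Gamma$. This gives (a).

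Otherwise, some lattice point $p\notin\Gamma$ of $Q$ is not such a midpoint. It must be an interior point, and we translate it to $0$. Triangulate $Q$ using all its lattice points. The triangles at $0$ generate a complete unimodular fan with no two opposite rays. Every complete unimodular fan in the plane with more than three rays has two opposite rays [8, Section 2.5]. So $0$ has exactly three neighbours $v_1,v_2,v_3$. Any two of them form a basis, and their sum is zero.

Let $\{i,j,l\}=\{1,2,3\}$. The point $v_i+v_j=-v_l$ is not in $Q$. For integers $m,m'\ge1$, it lies in the convex hull of $v_i$, $v_j$ and $mv_i+m'v_j$. It is also the midpoint of $2v_i$ and $2v_j$. Therefore all lattice points of $Q$ lie on the three rays, and at most one ray contains more than one nonzero lattice point of $Q$. This gives (b). $\square$

**Remark 3.3.** For $\kappa=1$, the exponent 72 in Theorem 2.2 is sharp. In the notation of Section 2, Lemma 3.2(a) applies to the triangle with vertices $(0,0)$, $(9,0)$, $(0,12)$. After scaling, it gives $\theta^2y^{10}z^{10}\preceq\theta^{72}+y^{18}+z^{24}$. With $\theta:=\rho/100$, we have
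$$\rho H=(xz^2+\theta y^5z^5)^2-x^2z^4-\theta^2y^{10}z^{10}.$$
Hence $F+\rho H+\theta^{72}\succeq F-x^2z^4-y^{18}-z^{24}\succeq0$. By (3), the gap is at most $(\rho/100)^{72}$.

We now show that Theorem 2.1 has no counterpart in two variables.

**Theorem 3.4. (Stability in two variables)** *Let $F$ and $H$ be normalized polynomials in two variables. If $F$ is SOS-convex and $F+H$ and $F-H$ are convex, then there is $t_0>0$, depending on $F$ and $H$, such that $F+tH\in\Sigma^2$ for all $|t|\le t_0$.*

**Proof.** As $F\in\Sigma^2$, it suffices to show that $\pm H\lesssim F$. Note that $|H|\le F$. If $F$ vanishes at some $e\ne0$, then $F\pm H$ vanish on the line $\mathbb Re$. A convex function that is constant on a line is constant on each parallel line. So $F\pm H$ are nonnegative polynomials in one linear form, and we are done. Assume therefore that $F>0$ away from the origin, and let $d:=\deg F$.

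[**Adapted coordinates**] We choose coordinates in the manner of [14]. For $e\ne0$, let $2a(e)$ and $2b(e)$ be the order at $0$ and the degree of the polynomial $s\mapsto F(se)$. By (4),
$$a(e+e')\ge\min\{a(e),a(e')\},\qquad b(e+e')\le\max\{b(e),b(e')\}.$$
So there is at most one line through $0$ on which $a$ exceeds its minimum, and at most one on which $b$ is below its maximum. Choose coordinate axes that include these lines, and put $a_i:=a(e_i)$ and $b_i:=b(e_i)$. If $a_1=a_2$, then $a$ is constant and the form $F_{2a_1}$ is positive definite. Likewise, if $b_1=b_2$, then $F_{2b_1}$ is positive definite. Put
$$R:=x_1^{2a_1}+x_1^{2b_1}+x_2^{2a_2}+x_2^{2b_2}.$$
Comparing univariate polynomials, we have
$$R\lesssim F(x_1e_1)+F(x_2e_2)\lesssim R.\tag{5}$$
By (4), it follows that $F\lesssim R$.

[**Proving $R\lesssim F$**] Suppose not. Then there are positive functionals $L_\nu$ with $L_\nu(R)=1$ and $L_\nu(F)\to0$. As in Lemma 3.1, the polynomials
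$$\psi_\nu(s_1,s_2):=L_\nu\big(F(s_1x_1,s_2x_2)\big)$$
lie in $\mathcal C_d$. By (5), the numbers $\psi_\nu(e_1)+\psi_\nu(e_2)$ lie between two positive constants. So a subsequence converges to a nonzero $\psi\in\mathcal C_d$ with $\psi(1,1)=0$. It follows that $\psi=\phi(s_1-s_2)$ for a nonzero nonnegative polynomial $\phi$. Let $2k$ be the order of $\phi$ at $0$.

Write $F=\sum c_\alpha x^\alpha$. The coefficient of $s^\alpha$ in $\psi_\nu$ is $c_\alpha L_\nu(x^\alpha)$. Therefore, along the subsequence,
$$c_\alpha L_\nu(x^\alpha)\ \text{ tends to }0\text{ if }|\alpha|<2k,\ \text{ and to a nonzero limit if }|\alpha|=2k.\tag{6}$$
Taking $\alpha=2ke_i$ shows that $a_i\le k\le b_i$ for $i=1,2$.

If $a_1=a_2=k$ or $b_1=b_2=k$, then $F_{2k}$ is a positive definite binary form. Hence $x_1^{2k}\lesssim F_{2k}\lesssim F$, and $L_\nu(x_1^{2k})\to0$. This contradicts (6).

In the remaining case, $a_i<k<b_j$ for some indices $i,j$, possibly equal. By (6), $L_\nu(x_i^{2a_i})\to0$. The sequences $L_\nu(x_i^{2k})$ and $L_\nu(x_j^{2k+2})$ are bounded, because both monomials are $\lesssim R$. For each $\epsilon>0$ there is a constant $K_\epsilon$ with
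$$x_i^{2k-2}\preceq\epsilon x_i^{2k}+K_\epsilon x_i^{2a_i},$$
and so $L_\nu(x_i^{2k-2})\to0$. The Cauchy–Schwarz inequality now gives $L_\nu(x_i^{k-1}x_j^{k+1})\to0$. This again contradicts (6). Thus $R\lesssim F$.

[**The available monomials**] The set $U:=\{v\in\mathbb R[x]\mid v^2\lesssim R\}$ is a finite-dimensional vector space. It is invariant under the substitutions $x\mapsto(s_1x_1,s_2x_2)$, so it is spanned by monomials. Let $E$ be the set of their exponents, and put
$$P:=\operatorname{conv}\{a_1e_1,b_1e_1,a_2e_2,b_2e_2\}.$$

We use the following elementary fact. If a polynomial is bounded in absolute value by a constant times $\max_{\gamma\in\Gamma}|x^\gamma|$, with $\Gamma$ finite, then its exponents lie in $\operatorname{conv}\Gamma$. To see this, substitute $x_i=\xi_i\exp(\tau\omega_i)$ and let $\tau\to\infty$.

In particular, $E\subset P$. Also, $E$ contains the vertices of $P$. By Lemma 3.2, $E$ contains every lattice point of a segment whose endpoints are in $E$.

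If $\alpha=\beta+\beta'$ with $\beta,\beta'\in E$, then
$$\pm2x^\alpha\preceq x^{2\beta}+x^{2\beta'}\lesssim R\lesssim F.$$
So it remains to prove that every exponent $\alpha$ of $H$ lies in $E+E$.

[**Using the convexity of $F\pm H$**] Let $E_i:=\{\beta\in E\mid\beta_i\ge1\}$ and $Q_i:=\operatorname{conv}E_i$. Write $\partial_i^2F=\sum_lh_l^2$. By (4) and (5),
$$\sum_l(x_ih_l)^2=\mathcal H_F(x,x_ie_i)\lesssim R.$$
Hence all exponents of each $x_ih_l$ lie in $E_i$. The convexity of $F\pm H$ gives
$$|x_ix_j\,\partial_i\partial_jH|\le\big(x_i^2\partial_i^2F\big)^{1/2}\big(x_j^2\partial_j^2F\big)^{1/2}.$$
By the elementary fact above, every exponent $\alpha$ of $H$ satisfies
$$\alpha\in2Q_i\ \text{ if }\alpha_i\ge2,\qquad \alpha\in Q_1+Q_2\ \text{ if }\alpha_1,\alpha_2\ge1.\tag{7}$$
As $|\alpha|\ge2$, we have $\alpha\in2P$ in all cases.

[**Splitting the exponents**] A lattice polygon, segment or point $Q$ has a unimodular triangulation. So each lattice point of $2Q$ is a sum of two lattice points of $Q$. If $P$ satisfies Lemma 3.2(a), then $E=P\cap\mathbb Z^2$, and we are done.

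Suppose that $P$ is a triangle as in Lemma 3.2(b). After exchanging the variables if necessary, two of its vertices lie on the $x_1$-axis. These two are not in $E_2$. Thus $E_2$ consists of consecutive points of the spine and at most one wing. A wing has lattice distance one from the line of the spine, so $Q_2\cap\mathbb Z^2=E_2$. There are three cases.

- If $\alpha_2\ge2$, then $\alpha\in2Q_2$ by (7), and so $\alpha\in E_2+E_2$.
- If $\alpha_2=0$, then $2a_1\le\alpha_1\le2b_1$, and so $\alpha\in E+E$.
- If $\alpha_2=1$, then $\alpha_1\ge1$. By (7), $\alpha$ lies in the sum of the faces $Q_1\cap\{\beta_2=0\}$ and $Q_2\cap\{\beta_2=1\}$. These are horizontal segments or points, and all their lattice points lie in $E$. Again $\alpha\in E+E$.

This completes the proof. $\square$

Consequently, if $(\mathrm{EP}_\rho)$ is formed from a bivariate pair as in Theorem 3.4, then $(r,t)=(\rho,\rho)$ is feasible in (3) for all small $\rho$, and the relaxation is exact. Theorem 3.4 makes no assertion about large $|t|$, and it gives no bound on $t_0$ that is uniform in $F$ and $H$.

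For quartics we do obtain a uniform bound, in any number of variables.

**Proposition 3.5. (Uniform stability of quartics)** *For each $n$ there is $M_n\ge1$ with the following property. If $F$ is a normalized SOS-convex polynomial of degree at most four on $\mathbb R^n$, and $H$ is a polynomial with $|H|\le F$, then $\pm H\preceq M_nF$.*

**Proof.** All constants in this proof depend only on $n$. By adding $\epsilon(\|x\|^2+\|x\|^4)$ to $F$ and letting $\epsilon\to0$ at the end, we may assume that $F_2$ and $F_4$ are positive definite. The form $F_4$ is SOS-convex, since $\mathcal H_{F_4}$ is the leading part of $\mathcal H_F$. In particular, $F_4^{1/4}$ is a norm. By John's ellipsoid theorem and an orthogonal change of variables, we may assume that
$$\|x\|^4\le F_4(x)\le n^2\|x\|^4,\qquad F_2=\sum_ia_i^2x_i^2,\qquad 0<a_1\le\dots\le a_n.$$

[**Bounding $F$ from below**] By (4), $\mathcal H_{F_4}(x,y)\preceq K(F_4(x)+F_4(y))$. Substituting $y=\theta x_ie_j$ and summing over $i$ and $j$ gives
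$$\theta^2\|x\|^2\,\Delta F_4\preceq K\big(n^2F_4+\theta^4n^3\|x\|^4\big).$$
The Laplacian $\Delta F_4$ is a quadratic form, and
$$\Delta F_4\ge\mathcal H_{F_4}(x,x)/\|x\|^2\ge12\|x\|^2.$$
Taking $\theta^2=1/(Kn^3)$, we get $\|x\|^4\lesssim F_4$. Together with (4), this yields
$$F_2+\|x\|^4\lesssim F.\tag{8}$$

[**Bounding $H$ from above**] Since $F(-x)\ge0$, we have $|H|\le F\le2(F_2+F_4)$. Hence $H=H_2+H_3+H_4$. Replacing $x$ by $\pm sx$ and varying $s>0$, we obtain
$$|H_2|\le2F_2,\qquad |H_3|\le4\sqrt{F_2F_4},\qquad |H_4|\le2F_4.$$
So $\pm H_2\preceq2F_2$, and the coefficients of $H_4$ are bounded.

On the span of $e_1,\dots,e_i$ we have $|H_3|\le4na_i\|x\|^3$. Hence, for $j,k\le i$, the coefficient of $x_ix_jx_k$ in $H_3$ is at most a constant times $a_i$ in absolute value. Finally,
$$\pm a_ix_ix_jx_k\preceq F_2+\|x\|^4,\qquad \pm x_ix_jx_kx_l\preceq\|x\|^4.$$
Thus $\pm H\lesssim F_2+\|x\|^4$, and (8) completes the proof. $\square$

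**Theorem 3.6. (Tight SDP relaxation for quartic data)** *Let $f$ and all the $p_j^i$ have degree at most four. Assume that* (P) *is well-posed, has a solution and satisfies $(\mathrm N_\rho)$ for some $\rho\le1/M_n$. Then $\min(\mathrm P)=\sup(\mathrm{SDP})$.*

**Proof.** Let $\epsilon>0$. The separation and minimax steps in the proof of [6, Theorem 2.3] use only well-posedness and the convexity of $f$ and of the scenarios. They provide $\lambda_j\ge0$ and $\bar t_j\in T_j$ such that
$$\sigma:=f+\sum_j\lambda_jg_j(\cdot,\bar t_j)-\min(\mathrm P)+\epsilon>0\quad\text{on }\mathbb R^n.$$
A convex polynomial that is bounded below attains its infimum [2, Theorem 3]. After a translation, we may assume that $\sigma$ is minimized at $0$.

Write $\sigma=\Phi+\rho\Psi$, where
$$\Psi:=\rho^{-1}\sum_j\lambda_j\sum_{i\ge1}\bar t_j^{\,i}p_j^i.$$
By $(\mathrm N_\rho)$, the polynomial $\Phi$ is SOS-convex and $\Phi\pm\Psi$ are convex. Let $F$ and $H$ be obtained from $\Phi$ and $\Psi$ by deleting their constant and linear terms. Then $|H|\le F$. Since $\nabla\sigma(0)=0$, Proposition 3.5 gives
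$$\sigma=\sigma(0)+(1-\rho M_n)F+\rho(M_nF+H)\in\Sigma^2.$$
So $r=\min(\mathrm P)-\epsilon$, with the multipliers $\lambda_j(1,\bar t_j)$, is feasible for (SDP). Letting $\epsilon\to0$ finishes the proof. $\square$

For $n\ge3$, Theorem 3.6 covers problems to which [6, Theorem 2.4] does not apply. By [1], there is a convex quartic polynomial $q_1$ that is not SOS-convex. Take $q_0$ in the interior of the cone of SOS-convex polynomials of degree at most four. Let $p^0$ be the last SOS-convex point on the segment from $q_0$ to $q_1$, and let $p^1$ be a small positive multiple of $q_1-q_0$. Then $p^0+tp^1$ is convex for $|t|\le1$, but it is not SOS-convex for any $t>0$.

## 4. Conclusion and further work

We have shown that the tight SDP relaxation of [6] cannot be extended to programs that are SOS-convex only in their nominal data, even when all scenarios are convex and the uncertainty is arbitrarily small. One explicit pair of polynomials in three variables produces a gap at every radius in $(0,1]$, and no bivariate pair behaves in this way. For quartic data, the extension does hold below a radius that depends only on the dimension.

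Our results do not decide whether Theorem 3.6 has an analogue in the even degrees from 6 to 22. Nor do they decide whether the threshold $t_0$ of Theorem 3.4 can be bounded below in terms of the degree alone. Such a bound would give an analogue of Theorem 3.6 for bivariate programs of each fixed degree.
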